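# WHICH PROCESSES ARE LOCAL MINIMA OF SOME RADIUS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stratified necessary conditions of Clarke and de Pinho apply to a process that is optimal only among controls lying within a measurable distance $R(t)>0$ of its own. We ask which processes have this property for some $R$. Suppose that the data are $C^2$, that the pointwise constraint has full rank and a locally conical (possibly nonconvex) target, and that every multiplier gives the Hamiltonian a local maximum with quadratic growth, at a rate depending on $t$. For unmixed constraints and a prescribed initial state, we prove that a process is a local minimum of some radius if and only if it satisfies the second-order *necessary* condition. Neither coercivity nor normality nor uniqueness of multipliers is assumed. The equivalence extends to mixed constraints, provided that the radius and the growth are uniform at the mixed times, and that the second variation is coercive on the directions whose control component vanishes at all other times. It also holds for scalar singular arcs with free endpoint, under the strict Kelley condition. For regular problems without pointwise or inequality constraints, we show that the optimality condition of order $q\ge3$ is necessary at radius $R$ precisely when $\liminf_{s\downarrow0}s^{2-q}\operatorname{meas}\{R<s\}=0$.

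**Key words.** optimal control, radius function, mixed constraints, second variation, sufficient conditions

**AMS subject classifications.** 49K15, 49K30

## 1. Introduction.

The subject of this article is the notion of optimality that underlies the stratified necessary conditions of Clarke [9] and of Clarke and de Pinho [10]. A process $(x_*,u_*)$ is a *local minimum of radius $R$* if it is optimal among the admissible processes whose states are near $x_*$ and whose controls satisfy $|u(t)-u_*(t)|\le R(t)$ a.e. It is pointed out in [10, Section 3] that, for unmixed constraints, the necessary conditions hold for every positive measurable $R$, however small. This raises a converse question: which processes are local minima of *some* radius?

Weak and strong local minima are not characterized by conditions of any fixed order. Consider for example the problem

$$\text{minimize }\int_0^\pi\Big\{\tfrac12\big(x'^2-x^2\big)+x^3\Big\}\,dt,\qquad x(0)=x(\pi)=0. \tag{1.1}$$

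At the zero arc the second variation is nonnegative and vanishes in the direction $\sin t$. The cubic term then prevents a weak local minimum. Yet the zero arc is a local minimum of radius $R(t)=\eta t$ for small $\eta$, and would be so whatever the coefficient of $x^3$.

This turns out to be a general phenomenon. Under a Legendre-type hypothesis, our main result (Theorem 2.1) makes the second-order necessary condition both necessary and sufficient in the unmixed case with prescribed initial state. In the mixed case it requires coercivity only for the directions on which the radius cannot act. The proof shows that freezing the control on a suitable set of arbitrarily small measure turns a nonnegative second variation into quadratic growth. A sequence of such sets is then assembled into one radius function.

Section 3 treats unmixed constraints and scalar singular arcs. Section 4 determines, for regular problems, how small the radius must be, and Section 5 applies this to the calculus of variations. The literature is discussed in Section 6, and the theorems are proved in Section 7.

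We record the standard facts that will be used.

**(F1)** (Lyapunov; see [14].) Given $\psi\in L^1([a,b];\mathbb R^l)$, there is an increasing family of measurable sets $E_\tau$, $0\le\tau\le1$, with $\int_{E_\tau}\psi=\tau\int_a^b\psi$.

**(F2)** (Young measures; see [3].) A bounded sequence in $L^2$ has a subsequence $v_j$ that generates a measurable family of probability measures $\sigma_t$. That is, $\int\psi(t,v_j)\,dt\to\iint\psi\,d\sigma_t\,dt$ for every bounded Carathéodory function $\psi$. We have $\iint|w|^2d\sigma_t\,dt<\infty$, and the barycenter of $\sigma_t$ is the weak limit of $v_j$.

**(F3)** If $\psi(t,w)\in\mathbb R^l$ is a Carathéodory function, integrable for such a family $\sigma$, then some measurable $v(t)\in\operatorname{supp}\sigma_t$ satisfies $\int\psi(t,v)\,dt=\iint\psi\,d\sigma_t\,dt$. This follows from Aumann's theorem [2] that a nonnegative measurable multifunction has the same integral as its convex hull, applied to the positive and negative parts of the components of $\psi$.

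**(F4)** (Legendre forms; see [15].) Let $Q$ be the sum of a coercive and a weakly sequentially continuous quadratic form on a Hilbert space. If $Q\ge0$ on a closed subspace, its zeros there form a finite-dimensional space, and if that space is trivial, $Q$ is coercive on the subspace. If $Q$ is coercive on the kernel of a bounded linear map $L$ of finite rank, then $Q(h)+c|Lh|^2$ is coercive for large $c$.

## 2. A second-order theorem on local minima of radius $R$.

We consider the following problem, with state in $\mathbb R^n$ and control in $\mathbb R^m$:

$$(P)\quad\begin{cases}\text{Minimize } J(x,u):=\ell_0(x(a),x(b))+\int_a^b\Lambda_t(x(t),u(t))\,dt\\ \text{subject to}\\ x'(t)=f_t(x(t),u(t)),\quad \phi_t(x(t),u(t))\in\Phi(t)\quad\text{a.e.}\\ \ell_i(x(a),x(b))\le0\ \ (1\le i\le k),\quad \ell_i(x(a),x(b))=0\ \ (k<i\le d).\end{cases}$$

Here $\Phi(t)$ is a closed subset of $\mathbb R^N$, where $N\le m$ may depend on $t$. All data are measurable in $t$, and $\ell:=(\ell_0,\dots,\ell_d)$. We fix an admissible process $(x_*,u_*)$ and discard the endpoint inequalities that it leaves inactive. Derivatives written without argument are evaluated along this process.

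A *radius function* is a measurable $R$ that is positive a.e. As in [10], the process is a *local minimum of radius $R$* if, for some $\epsilon>0$, we have $J(x,u)\ge J(x_*,u_*)$ for all admissible $(x,u)$ with

$$|u(t)-u_*(t)|\le R(t)\ \text{a.e.},\qquad \|x-x_*\|_\infty\le\epsilon,\qquad\|x'-x_*'\|_1\le\epsilon.$$

The minimum is *strict* if equality holds only for $(x_*,u_*)$. The next two hypotheses are in force throughout.

$\mathbf C_*$: The function $\ell$ is $C^2$. For some $\epsilon_0>0$, the functions $f_t,\Lambda_t,\phi_t$ are $C^2$ on $\{|x-x_*(t)|\le\epsilon_0,\ |u-u_*(t)|\le\epsilon_0\}$. There, uniformly in $t$, their first and second derivatives are bounded and uniformly continuous.

$\mathbf K_*$: The matrix $B(t):=D_u\phi_t$ satisfies $\det BB^T\ge c>0$ a.e. There are a measurable family of closed cones $K(t)$ and a measurable $\rho(t)>0$ such that $\Phi(t)-\phi_t(x_*(t),u_*(t))$ coincides with $K(t)$ in the closed ball of radius $\rho(t)$ about $0$.

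The rank condition is of the type used in [10, Prop. 4.4]. The cones need not be convex, and $\rho$ need not be bounded away from $0$. Thus $\mathrm K_*$ covers control sets that are finite unions of polyhedra. It also covers equality, inequality and complementarity constraints whose nearly active $u$-gradients are uniformly independent.

Let $T$ be a measurable set of *unmixed times*: for $t\in T$, the function $\phi_t$ does not depend on $x$. The remaining times are called *mixed*. A positive measurable function is *tempered* if it is essentially bounded away from $0$ off $T$. The bounded slope condition of [10] holds near the process with $k_S=0$ on $T$ and $k_S$ constant off $T$. So the tempered radii are those that satisfy the hypothesis $R\ge\eta k_S$ of [10, Theorem 2.1].

Set $H_t:=\langle p(t),f_t\rangle-\nu_0\Lambda_t$ and $\mathcal H_t:=H_t-\langle\lambda(t),\phi_t\rangle$. A *multiplier* is a unit vector $\nu=(\nu_0,\dots,\nu_d)$ with $\nu_0,\dots,\nu_k\ge0$ for which an arc $p$ and a measurable $\lambda$ satisfy

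$$(-p'(t),0)=\nabla\mathcal H_t,\quad \langle\lambda(t),K(t)\rangle\le0\ \text{ a.e.},\qquad (p(a),-p(b))=\nabla\langle\nu,\ell\rangle.$$

The pair $(p,\lambda)$ is determined by $\nu$, and $\nu_0=0$ is allowed. A *critical direction* is a pair $(y,w)\in W^{1,2}\times L^2$ such that

$$y'=Df_t(y,w),\quad D\phi_t(y,w)\in K(t)\ \text{ a.e.},\qquad D\ell_0(y(a),y(b))+\int_a^bD\Lambda_t(y,w)\,dt\le0,$$

and such that $D\ell_i(y(a),y(b))$ is nonpositive for $1\le i\le k$ and zero for $i>k$. The *second variation* is

$$Q_\nu(y,w):=D^2\langle\nu,\ell\rangle\,(y(a),y(b))^2-\int_a^bD^2\mathcal H_t\,(y,w)^2\,dt.$$

The usual second-order necessary condition reads:

$\mathbf{SV}_*$: For every critical direction there is a multiplier $\nu$ with $Q_\nu(y,w)\ge0$.

Since $0$ is critical, this includes the existence of a multiplier. The converse part of the theorem has two further hypotheses: quadratic growth of the Hamiltonian, and coercivity at the mixed times.

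$\mathbf{QG}_*$: There is a tempered function $r$ such that, for every multiplier and almost every $t$,

$$\phi_t(x_*(t),u)\in\Phi(t),\ |u-u_*(t)|\le r(t)\implies H_t(x_*(t),u)\le H_t(x_*(t),u_*(t))-r(t)|u-u_*(t)|^2.$$

$\mathbf{MC}_*$: There is $c>0$ such that every nonzero critical direction with $w=0$ a.e. on $T$ admits a multiplier with $Q_\nu(y,w)\ge c\{|y(a)|^2+\|w\|_2^2\}$.

**THEOREM 2.1.** *Let $\mathrm C_*$ and $\mathrm K_*$ hold.*

1. *If $(x_*,u_*)$ is a local minimum of some tempered radius, then $\mathrm{SV}_*$ holds.*
2. *If $\mathrm{SV}_*$, $\mathrm{QG}_*$ and $\mathrm{MC}_*$ hold, then $(x_*,u_*)$ is a strict local minimum of some tempered radius.*

*Under $\mathrm{QG}_*$ and $\mathrm{MC}_*$, therefore, $\mathrm{SV}_*$ characterizes the local minima of tempered radius.*

On $T$, the hypothesis $\mathrm{QG}_*$ asks for no uniformity in time. It follows there from the pointwise strict Legendre condition (see Remark 7.1): for almost every $t$ and all multipliers,

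$$w\ne0,\ \ B(t)w\in K(t),\ \ \langle\lambda(t),B(t)w\rangle=0\implies D^2_{uu}\mathcal H_t\,w^2<0. \tag{2.1}$$

When $T$ is empty, part 2 is a sufficiency theorem of the familiar coercive kind. As $T$ grows, $\mathrm{MC}_*$ bears on fewer directions. Examples in Section 6 show that neither $\mathrm{QG}_*$, nor $\mathrm{MC}_*$, nor the restriction to tempered radii can be omitted.

## 3. The unmixed case, and singular arcs.

Suppose that $T=[a,b]$ and that $x(a)$ is prescribed. Then every radius function is tempered and $\mathrm{MC}_*$ is void. Under (2.1), *the process is a local minimum of some radius if and only if $\mathrm{SV}_*$ holds*. In particular, derivatives of order three or more have no influence on the matter.

There is also a stratified version. Outside a set of small measure, optimality holds on any radius on which the Weierstrass condition holds with quadratic growth.

**THEOREM 3.1.** *Let $\phi_t(x,u)=u$, let $x(a)$ be prescribed, and let $R_0\le\epsilon_0$ be a radius function. Suppose that, for some measurable $r>0$, every multiplier satisfies for almost every $t$*

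$$u\in\Phi(t),\ |u-u_*(t)|\le R_0(t)\implies H_t(x_*(t),u)\le H_t(x_*(t),u_*(t))-r(t)|u-u_*(t)|^2.$$

*Then the following are equivalent:*

(a) *$\mathrm{SV}_*$ holds;*

(b) *$(x_*,u_*)$ is a local minimum of some radius;*

(c) *for every $\delta>0$, it is a strict local minimum for a radius function that equals $R_0$ outside a set of measure less than $\delta$.*

Singular arcs violate $\mathrm{QG}_*$, but in the basic scalar case the equivalence survives.

**THEOREM 3.2.** *Consider the problem of minimizing $\ell_0(x(b))$ subject to*

$$x'=g_0(x)+u\,g_1(x),\quad u\in\mathbb R,\quad x(a)=x_0,$$

*with $C^\infty$ data. Let $u_*$ be bounded, and let the costate $p$ corresponding to $\nu_0=1$ satisfy*

$$\langle p,g_1(x_*)\rangle=0,\qquad\langle p,[g_1,[g_1,g_0]](x_*)\rangle<0\quad\text{on }[a,b].$$

*Then $(x_*,u_*)$ is a local minimum of some radius if and only if $\mathrm{SV}_*$ holds.*

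## 4. The size of the radius.

We now prescribe $R$. We call $(x_*,u_*)$ *regular* if the following hold:

- the only constraints besides the dynamics are endpoint equalities, and their linearization is surjective;
- $\mathrm{SV}_*$ holds, for the necessarily unique multiplier, which we rescale so that $\nu_0=1$;
- $W(t):=-D^2_{uu}H_t\ge cI$ a.e., for some $c>0$.

Identify a direction $(y,w)$ with $(y(a),w)\in X:=\mathbb R^n\times L^2$. By (F4), the critical directions on which $Q_\nu$ vanishes form a finite-dimensional space $Z$. Let $\Pi$ be the orthogonal projection onto $Z$. For small $\zeta\in Z$, the problem (P) with the added constraint

$$\Pi\big(x(a)-x_*(a),\,u-u_*\big)=\zeta$$

has a locally unique solution $(x_\zeta,u_\zeta)$, whose deviation from $(x_*,u_*)$ is uniformly $\zeta+o(|\zeta|)$ (see Section 7). With $v_\zeta:=u_\zeta-u_*$, we set

$$J_Z(\zeta):=J(x_\zeta,u_\zeta)-J(x_*,u_*),\qquad \Theta_R(\zeta):=\frac12\int_a^b\min_{|w|\le R(t)}\big\langle W(t)(v_\zeta(t)-w),\,v_\zeta(t)-w\big\rangle\,dt.$$

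The function $J_Z$ contains the classical higher-order information, while $\Theta_R$ is the cost of complying with the radius.

**THEOREM 4.1.** *Let $(x_*,u_*)$ be regular, and let $R$ be a radius function.*

1. *If $(x_*,u_*)$ is a local minimum of radius $R$, then for every $\kappa>1$ we have $J_Z+\kappa\Theta_R\ge0$ near $0$.*
2. *If $J_Z+\kappa\Theta_R\ge0$ near $0$ for some $\kappa<1$, then $(x_*,u_*)$ is a local minimum of radius $\min\{R,\delta\}$ for some $\delta>0$.*

It follows that the distribution function $m_R(s):=\operatorname{meas}\{t:R(t)<s\}$ decides which higher-order conditions remain necessary.

**COROLLARY 4.2.** *For an integer $q\ge3$ and a radius function $R$, the following are equivalent:*

(a) $\liminf_{s\downarrow0}s^{2-q}m_R(s)=0$;

(b) *whenever a regular process of a problem on $[a,b]$ is a local minimum of radius $R$, and $J_Z(\zeta)=J_q(\zeta)+o(|\zeta|^q)$ for a form $J_q$ of degree $q$, we have $J_q\ge0$.*

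*Proof.* Fix $\zeta\in Z$. Since $|v_{s\zeta}|<Cs$, we have $\Theta_R(s\zeta)\le C's^2m_R(Cs)$. Under (a), we divide $J_Z(s\zeta)+2\Theta_R(s\zeta)\ge0$ by $s^q$ and let $s\downarrow0$ along a suitable sequence. This gives $J_q(\zeta)\ge0$.

Suppose now that $m_R(s)\ge cs^{q-2}$ for small $s$, and take $[a,b]=[0,1]$ for simplicity. Let $x'=u$, $x(0)=0$, and

$$J=\tfrac12\int_0^1u^2\,dt-\tfrac12x(1)^2-\beta x(1)^q,\qquad\beta>0.$$

The zero process is regular, $Z$ consists of the constant controls $\zeta$, and $J_Z(\zeta)=-\beta\zeta^q$. If $|u|\le R$ and $\zeta:=x(1)$ is small, then

$$J=\tfrac12\int_0^1(u-\zeta)^2dt-\beta\zeta^q\ \ge\ \tfrac18\zeta^2m_R(|\zeta|/2)-\beta|\zeta|^q.$$

This is nonnegative for small $\beta$, so (b) fails. □

Condition (a) holds when $R^{2-q}$ is summable. Thus the third-order condition is necessary when $1/R\in L^1$, the fourth-order one when $1/R\in L^2$, and so on.

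## 5. The Jacobi condition in the calculus of variations.

Consider the minimization of $\int_a^b\Lambda_t(x,x')\,dt$ over the arcs in $\mathbb R^n$ with prescribed endpoints. Here a very simple radius suffices.

**COROLLARY 5.1.** *Let $\Lambda$ be $C^3$ in all its variables, and let $x_*$ be a $C^1$ extremal along which $D^2_{uu}\Lambda$ is positive definite on $[a,b]$. The following are equivalent:*

(a) *no point of the open interval $(a,b)$ is conjugate to $a$;*

(b) *$x_*$ is a local minimum of some radius;*

(c) *$x_*$ is a local minimum of radius $\eta(t-a)$ for some $\eta>0$.*

*Proof.* Classically, (a) is equivalent to $\mathrm{SV}_*$ (see [16]). Hence (c) ⇒ (b) ⇒ (a), by Theorem 2.1.

Assume (a). The process is regular, and $Z$ consists of the Jacobi fields that vanish at both ends. Such a field is $C^1$, and $y'(a)\ne0$ unless $y=0$. Since $Z$ has finite dimension, there are $c,\tau>0$ such that $|v_\zeta|\ge c|\zeta|$ on $[a,a+\tau]$ for small $\zeta$. For $R=\eta(t-a)$ and sufficiently small $\zeta$, we obtain

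$$\Theta_R(\zeta)\ \ge\ c'\int_0^\infty(c|\zeta|-\eta s)_+^2\,ds\ =\ \frac{c'c^3}{3\eta}|\zeta|^3,$$

with $c'>0$ independent of $\eta$. The direction $x_\zeta-x_*$ is critical, so Taylor's formula and $\mathrm{SV}_*$ give $J_Z(\zeta)\ge-C|\zeta|^3$. For small $\eta$, part 2 of Theorem 4.1 applies with $\kappa=1/2$. Decreasing $\eta$ once more gives (c). □

In problem (1.1), parametrize $Z$ by $\zeta\sin t$ and take $R=\eta t$. Then

$$J_Z(\zeta)\sim\frac43\zeta^3,\qquad\Theta_R(\zeta)\sim\frac{|\zeta|^3}{6\eta}.$$

Consequently the zero arc is a local minimum of radius $\min\{\eta t,\delta\}$ for some $\delta>0$ if $\eta<1/8$, and for no $\delta>0$ if $\eta>1/8$.

## 6. Relation to the literature.

The radius function was introduced in [9]. It serves there, and in [10] and later work such as [4, 18], as a hypothesis for first-order necessary conditions. We know of no earlier attempt to characterize the processes that satisfy it.

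The closest results are the second-order theorems of Levitin, Milyutin and Osmolovskii [17], Osmolovskii [19, 20], Bonnans and Osmolovskii [7], and Bonnans, Dupuis and Pfeiffer [6]. See also [8] for an abstract theory and [1] for singular arcs. Such conditions are said to have *no gap* when nonnegativity is necessary for a minimum and coercivity is equivalent to quadratic growth. The semidefinite case is left undecided, as it must be for weak or strong minima. Theorem 2.1 decides that case for the minima of [10]. Corollary 4.2 shows, for regular problems, how it reopens as the radius grows.

Part 1 of Theorem 2.1 is known for a constant radius and smooth equalities and inequalities [17, 20], and general control sets are studied for strong minima in [12]. We regard part 1 as an adaptation of such results to arbitrary radii.

Several devices in the proofs are borrowed. Sufficiency through normalized sequences goes back to Hestenes [16]. The expansion (7.2) is a decomposition principle in the spirit of [6, 7], and Lemma 7.2 is a variant of a density lemma of Dmitruk [11]. Theorem 3.2 uses Goh's transformation [13]. The function $J_Z$ is a Lyapunov–Schmidt reduction, whose cubic term corresponds to the classical third variation at a conjugate endpoint [5]. That shrinking the domain can make a semidefinite form definite is familiar from Jacobi theory. The new ingredients are Proposition 7.4, the passage from frozen sets to a radius, and the function $\Theta_R$.

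We do not treat nonsmooth dynamics, pure state constraints, or mixed constraints that satisfy only the Mangasarian–Fromovitz condition.

**Two examples.** First, $\mathrm{QG}_*$ cannot be weakened to strict maximality of the Hamiltonian. Minimize

$$\int_0^1(x^2+3xu^2+u^4)\,dt,\qquad x'=u,\quad x(0)=0.$$

At the zero process $H_t(0,u)=-u^4$, and the second variation $2\int y^2$ is positive. Given $R$, choose $\beta>0$ so that $E:=\{R\ge\beta\}$ has measure greater than $1/2$. For small $s$, take $u=0$ off $E$ and $u=-s$ on an initial portion of $E$ of measure $s$. Let $u$ alternate rapidly between $\pm s$ on the rest of $E$. The cost is at most $s^4(1-2\operatorname{meas}E)+o(s^4)<0$. So the zero process is a local minimum of no radius.

Second, write (1.1) with $x'=u_1$, and add a control $u_2$ subject to $u_2=x$. Then $T$ is empty, $\mathrm{SV}_*$ and $\mathrm{QG}_*$ hold, and the zero process is a local minimum of no tempered radius. Thus $\mathrm{MC}_*$ cannot be omitted. On the other hand, if $R$ has essential infimum $0$ on every interval, then $|u_2|\le R$ forces $x\equiv0$. The zero process is then a local minimum of radius $R$ for *every* cost. So part 1 fails for radii that are not tempered, as do the first-order conditions (see the comment following [10, Theorem 2.1]).

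## 7. Proofs of the theorems.

**A normal form.** Let the rows of $B^\perp(t)$ form a measurable orthonormal basis of $\ker B(t)$. We take as new control

$$v:=\big(\phi_t(x,u)-\phi_t(x_*(t),u_*(t)),\ B^\perp(t)(u-u_*(t))\big).$$

Its derivative in $u$ has a uniformly bounded inverse. By the implicit function theorem, on a neighborhood of size independent of $t$, $u$ is a function of $(x,v)$ with the regularity of $\mathrm C_*$. On $T$, the quantities $|v|$ and $|u-u_*|$ are comparable. Off $T$, they are comparable up to $O(|x-x_*|)$. Hence being a (strict) local minimum of some tempered radius has the same meaning for both controls.

Up to a constant, the new Hamiltonian is $\mathcal H_t+\langle(\lambda(t),0),v\rangle$. Since $\nabla_u\mathcal H_t=0$, the chain rule shows that the multipliers, critical directions and second variations of the two problems correspond. The conditions $\mathrm{SV}_*$, $\mathrm{QG}_*$, $\mathrm{MC}_*$ carry over, with different constants.

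After translations, and keeping our notation, we may therefore assume that

$$x_*=0,\quad v_*=0,\quad f_t(0,0)=0,\quad\Lambda_t(0,0)=0,\quad\ell(0,0)=0.$$

The pointwise constraint is $v(t)\in V(t)$, where $V(t)$ coincides with a closed cone $K(t)\subset\mathbb R^m$ in the ball of radius $\rho(t)$. When $\phi_t=u$, only the translations are needed and $\epsilon_0$ is unchanged.

A process is described by $z=(\xi,v)\in X$, where $\xi=x(a)$. We write $\|z\|$ for the Hilbert norm and $\|z\|_\infty$ for the norm of $X_\infty:=\mathbb R^n\times L^\infty$. For $|v|\le\epsilon_0$ and $\|z\|$ small, set

$$F(z):=(J,\ell_1,\dots,\ell_d),\qquad P:=\mathbb R_+^{1+k}\times\{0\}.$$

The map $F$ is Lipschitz for $\|\cdot\|$. A process with $v\in V$ is admissible and has cost at most $0$ if and only if $F(z)\in-P$. By Gronwall's lemma, the state $x$ and the linearized state $y$ satisfy $\|x\|_\infty=O(\|z\|)$ and $\|x-y\|_\infty=O(\|z\|^2)$.

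For any $\nu\in\mathbb R^{1+d}$, let $p$ solve $-p'=\nabla_xH_t$ with $-p(b)=\nabla_{x(b)}\langle\nu,\ell\rangle$. Integration by parts gives

$$\langle\nu,F(z)\rangle=\langle\nu,\ell(\xi,x(b))\rangle+\langle p(b),x(b)\rangle-\langle p(a),\xi\rangle+\int_a^b\big\{\langle\nabla_xH_t,x\rangle-H_t(x,v)\big\}dt. \tag{7.1}$$

Since $p$ is linear in $\nu$, we can define $\mathbb R^{1+d}$-valued maps $e_t$, $A_0$, $Q^0$ by

$$\langle\nu,e_t(v)\rangle=-H_t(0,v),\qquad\langle\nu,A_0\xi\rangle=\big\langle\nabla_{x(a)}\langle\nu,\ell\rangle-p(a),\,\xi\big\rangle,$$

$$\langle\nu,Q^0(z)\rangle=D^2\langle\nu,\ell\rangle(\xi,y(b))^2-\int_a^b\big\{D^2_{xx}H_t\,y^2+2D^2_{xv}H_t(y,v)\big\}dt.$$

The quadratic map $Q^0$ is weakly sequentially continuous. For a bounded modulus $\omega$, Taylor's formula in $x$ yields

$$H_t(x,v)-\langle\nabla_xH_t,x\rangle=H_t(0,v)+D^2_{xv}H_t(x,v)+\tfrac12D^2_{xx}H_t\,x^2+O\big(\omega(|x|+|v|)\,|x|\,(|x|+|v|)\big).$$

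The remainder has integral $o(\|z\|^2)$, by the Cauchy–Schwarz inequality and bounded convergence. Thus

$$F(z)=A_0\xi+\int_a^be_t(v(t))\,dt+\tfrac12Q^0(z)+o(\|z\|^2)\qquad\text{as }\|z\|\to0. \tag{7.2}$$

Write $e_t(v)=e^1_tv+\frac12e^2_t(v)+O(\omega(|v|)|v|^2)$, with $e_t^1$ linear and $e^2_t$ quadratic. Set

$$Az:=A_0\xi+\int_a^b e^1_tv\,dt,\qquad Q(z):=\int_a^b e^2_t(v)\,dt+Q^0(z).$$

Then $F(z)=Az+O(\|z\|^2)$, and

$$F(z)=Az+\tfrac12Q(z)+o(\|z\|^2)\qquad\text{as }\|z\|_\infty\to0. \tag{7.3}$$

Let $\mathcal K:=\{z\in X:v(t)\in K(t)\text{ a.e.}\}$. The critical directions are the $z\in\mathcal K$ with $Az\in-P$, and $Q_\nu=\langle\nu,Q\rangle$. The multipliers are the unit vectors $\nu$ that are nonnegative on $P$ and satisfy

$$\nu^TA_0=0,\qquad\langle\nu,e^1_tw\rangle\ge0\quad\forall w\in K(t),\ \text{a.e.}$$

By measurable selection, these are the unit vectors that are nonnegative on $\mathcal A:=A(\mathcal K)+P$. In particular, they form a compact set.

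**Remark 7.1.** Fix $t$, and suppose that no $r>0$ gives the inequality of $\mathrm{QG}_*$ at $t$ for all multipliers. Then there are multipliers $\nu_j\to\nu$ and nonzero $v_j\to0$ in $K(t)$ with $v_j/|v_j|\to w$ and $\langle\nu_j,e_t(v_j)\rangle\le|v_j|^2/j$. Since $\langle\nu_j,e^1_tv_j\rangle\ge0$, we get $\langle\nu,e^1_tw\rangle=0$ and $\langle\nu,e^2_t(w)\rangle\le0$, contrary to (2.1). Under (2.1), therefore, we may take for $r(t)$ the largest suitable number of the form $1/j$. This is measurable by the projection theorem.

**Proof of Theorem 2.1, part 1.** We may assume that $R\le\min\{\rho,\epsilon_0\}$. Let $\mathcal K_R$ be the set of $z\in\mathcal K$ for which $|v|/R$ is essentially bounded.

**LEMMA 7.2.** *Every $z\in\mathcal K$ is the limit of points $z_j\in\mathcal K_R$ with $Az_j=Az$.*

*Proof.* Let $S_j:=\{t:|v(t)|\le jR(t)\}$. The subspaces $\{\int_{S_j}\theta\,e^1_tv\,dt:\theta\in L^\infty([a,b];\mathbb R)\}$ of $\mathbb R^{1+d}$ increase with $j$, so they are constant from some index $j_0$ on. The final one is closed, and hence contains the vectors $\int_{[a,b]\setminus S_j}e^1_tv\,dt$, which tend to $0$. These vectors therefore equal $\int_{S_{j_0}}\theta_je^1_tv\,dt$ for some $\theta_j$ with $\|\theta_j\|_\infty\to0$. For large $j$, take $v_j:=(1_{S_j}+\theta_j1_{S_{j_0}})v$ and $\xi_j:=\xi$. □

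By the lemma and the compactness of the multiplier set, it suffices to treat a critical direction $z=(\xi,v)\in\mathcal K_R$. We also have $\mathcal A=A(\mathcal K_R)+P$, and this cone is convex by (F1).

Suppose that no multiplier satisfies $Q_\nu(z)\ge0$. By separation, $\beta_*:=-\frac12Q(z)$ is interior to $\mathcal A$. Hence it is interior to a simplex $\Sigma$ with vertices

$$\beta_i=Az_i+\pi_i,\qquad z_i=(\xi_i,v_i)\in\mathcal K_R,\quad\pi_i\in P\quad(0\le i\le d+1).$$

Choose $\kappa>0$ so that $\beta^\sharp:=\beta_*-\kappa(1,0,\dots,0)$ is also interior to $\Sigma$. Let $E_\tau$ be given by (F1) for the function whose components are $1$, $e^1_tv$ and all the $e^1_tv_i$.

For barycentric coordinates $\alpha$ and small $s>0$, define $z_{s,\alpha}$ as follows. Its initial state is $s\xi+s^2\sum\alpha_i\xi_i$, and its control is

$$sv_i\ \text{ on }E_{s(\alpha_0+\dots+\alpha_i)}\setminus E_{s(\alpha_0+\dots+\alpha_{i-1})},\qquad\frac{s}{1-s}\,v\ \text{ off }E_s.$$

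This control lies in $K(t)$ and has norm at most $CsR(t)$. For small $s$ it therefore lies in $V(t)$ and respects the radius. The point $z_{s,\alpha}$ depends continuously on $\alpha$ in $X$, and $z_{s,\alpha}/s\to z$ uniformly in $\alpha$. Moreover,

$$Az_{s,\alpha}=sAz+s^2\sum\alpha_iAz_i.$$

By (7.3), the continuous maps

$$\sum\alpha_i\beta_i\ \longmapsto\ s^{-2}\{F(z_{s,\alpha})-sAz\}+\beta_*+\sum\alpha_i\pi_i$$

converge uniformly on $\Sigma$ to the identity. By Brouwer's theorem they take the value $\beta^\sharp$ when $s$ is small. For the corresponding $\alpha$,

$$F(z_{s,\alpha})\in-P-s^2\kappa(1,0,\dots,0).$$

These processes are admissible and have negative cost, and their states tend to $0$ in $W^{1,\infty}$. This is a contradiction. □

**Proof of Theorem 2.1, part 2, and of Theorem 3.1.** In both cases there are tempered functions $r$ and $R_0\le\epsilon_0$ such that every multiplier satisfies, for almost every $t$,

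$$v\in V(t),\ |v|\le R_0(t)\implies\langle\nu,e_t(v)\rangle\ge r(t)|v|^2. \tag{7.4}$$

Assume $\mathrm{SV}_*$ and $\mathrm{MC}_*$. Given $\delta>0$, we shall prove strict local minimality for a radius that equals $R_0$ outside a subset of $T$ of measure less than $\delta$. Together with part 1, this proves both theorems.

A *relaxed direction* is a pair $(\xi,\sigma)$, where $\sigma_t$ is a measurable family of probability measures on $K(t)$ with $\iint|w|^2d\sigma_t\,dt<\infty$. We write $\bar z=(\xi,\bar v)$, where $\bar v(t)$ is the barycenter of $\sigma_t$. The relaxed direction is *critical* if $A\bar z\in-P$. We set

$$Q(\xi,\sigma):=\iint e^2_t(w)\,d\sigma_t\,dt+Q^0(\bar z).$$

**LEMMA 7.3.** *Every critical relaxed direction satisfies $\max_\nu\langle\nu,Q(\xi,\sigma)\rangle\ge0$, the maximum being taken over the multipliers. The inequality is strict if $\bar z\ne0$ and $\sigma_t$ is the Dirac mass $\delta_0$ for almost every $t\in T$.*

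*Proof.* Let $\{\psi_i\}$ be dense in $L^2$. Apply (F3) to the function

$$\big(e^1_tw,\ e^2_t(w),\ |w|^2,\ \langle\psi_1(t),w\rangle,\dots,\langle\psi_j(t),w\rangle\big).$$

We obtain critical directions $z_j=(\xi,v_j)$ with $v_j(t)\in\operatorname{supp}\sigma_t$, such that $z_j\rightharpoonup\bar z$ and $Q(z_j)\to Q(\xi,\sigma)$. Now apply $\mathrm{SV}_*$ to $z_j$ and pass to the limit. In the second case apply $\mathrm{MC}_*$ instead, noting that $\liminf\|z_j\|\ge\|\bar z\|>0$. □

The next result is the heart of the proof.

**PROPOSITION 7.4.** *For every $\delta>0$ there are a set $\Omega\subset T$ of measure less than $\delta$ and $c>0$ such that*

$$\operatorname{dist}(F(z),-P)\ge c\|z\|^2$$

*whenever $\|z\|\le c$, $v(t)\in V(t)$ and $|v(t)|\le R_0(t)$ a.e., and $v=0$ on $\Omega$.*

*Proof.* Since $r$ is tempered, there is $r_0>0$ such that $\Omega^0:=\{r<r_0\}$ lies in $T$ (up to a null set) and has measure less than $\delta/2$. Fix $\theta\in(0,1)$ with $\theta(b-a)<\delta/2$. Divide $[a,b]$ into $j$ equal intervals, and let $\Omega^j$ consist of the points of $T$ that lie in the initial fraction $\theta$ of one of them. Then $1_{\Omega^j}\to\theta1_T$ weak* in $L^\infty$.

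We claim that $\Omega^0\cup\Omega^j$ has the required property for some $j$. If not, there are $z_j=(\xi_j,v_j)$ with $v_j\in V$, $|v_j|\le R_0$, $v_j=0$ on $\Omega^0\cup\Omega^j$, and

$$0<s_j:=\|z_j\|\le1/j,\qquad\operatorname{dist}(F(z_j),-P)=o(s_j^2).$$

*Step 1: the limit direction.* Along a subsequence, $z_j/s_j\rightharpoonup\bar z=(\xi,\bar v)$, and $v_j/s_j$ generates a Young measure $\sigma$. Let $w_j$ equal $v_j/s_j$ where $|v_j|\le\rho$, and $0$ elsewhere. Then $w_j(t)\in K(t)$. Since $v_j\to0$ in measure, $w_j$ also generates $\sigma$. Hence $\sigma_t$ is supported in $K(t)$. From $F(z_j)=Az_j+O(s_j^2)$ we get $A\bar z\in-P$. So $(\xi,\sigma)$ is a critical relaxed direction.

For measurable $G\subset T$ and $L>0$, test (F2) with $1_G(t)(1-L|w|)_+$. As $w_j$ vanishes on $\Omega^j$, the limit is at least $\theta\operatorname{meas}G$. Letting $L\to\infty$, we find

$$\sigma_t(\{0\})\ge\theta\quad\text{a.e. on }T. \tag{7.5}$$

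*Step 2: its second variation.* Let $\nu$ be any multiplier; one exists by $\mathrm{SV}_*$. We have $\langle\nu,F(z_j)\rangle\le\operatorname{dist}(F(z_j),-P)$, so (7.2) gives

$$\limsup_j\ s_j^{-2}\int_a^b\langle\nu,e_t(v_j)\rangle\,dt\ \le\ -\tfrac12\langle\nu,Q^0(\bar z)\rangle. \tag{7.6}$$

If $\bar z=0$, then $\|v_j\|_2/s_j\to1$. By (7.4) and the choice of $\Omega^0$, the left side of (7.6) is then at least $r_0$, while the right side vanishes. Thus $\bar z\ne0$.

Let $\chi:\mathbb R^m\to[0,1]$ be continuous with compact support. Using first (7.4) and then $\langle\nu,e^1_tw_j\rangle\ge0$, we have, uniformly in $t$,

$$s_j^{-2}\langle\nu,e_t(v_j)\rangle\ \ge\ \chi(w_j)\,s_j^{-2}\langle\nu,e_t(s_jw_j)\rangle\ \ge\ \tfrac12\chi(w_j)\langle\nu,e^2_t(w_j)\rangle-o(1).$$

Integrate, let $j\to\infty$, and then let $\chi\uparrow1$. With (7.6), this yields

$$\langle\nu,Q(\xi,\sigma)\rangle\le0\quad\text{for every multiplier }\nu. \tag{7.7}$$

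By Lemma 7.3, it follows that $\sigma_t\ne\delta_0$ on a subset of $T$ of positive measure.

Next, $\iint\langle\nu,e^1_tw\rangle\,d\sigma_t\,dt=\langle\nu,A\bar z\rangle\le0$. The integrand is nonnegative, so it vanishes almost everywhere. If $w\in K(t)$ and $\langle\nu,e^1_tw\rangle=0$, then (7.4) applied to $sw$, with $s\downarrow0$, gives $\langle\nu,e^2_t(w)\rangle\ge2r(t)|w|^2$. Therefore

$$I_\nu:=\int_T\int\langle\nu,e^2_t(w)\rangle\,d\sigma_t\,dt>0\quad\text{for every multiplier }\nu.$$

*Step 3: a better direction.* By (7.5), on $T$ we may write $\sigma_t=\theta\delta_0+(1-\theta)\tau_t$, with $\tau_t$ a probability measure. Let $\sigma_t'$ be the image of $\tau_t$ under $w\mapsto(1-\theta)w$ for $t\in T$, and let $\sigma'_t:=\sigma_t$ off $T$. Since $K(t)$ is a cone, $(\xi,\sigma')$ is a relaxed direction. It has the same barycenter as $(\xi,\sigma)$, so it is critical. On $T$, its second moments are those of $\sigma$ multiplied by $1-\theta$. By (7.7),

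$$\langle\nu,Q(\xi,\sigma')\rangle=\langle\nu,Q(\xi,\sigma)\rangle-\theta I_\nu<0$$

for every multiplier. This contradicts Lemma 7.3. □

**Construction of the radius.** For $i\ge1$, take $\Omega_i$ and $c_i$ from Proposition 7.4, with $\operatorname{meas}\Omega_i<2^{-i}\delta$. We may assume that $c_i\downarrow0$, and that $F$ has Lipschitz constant $L$ where $\|z\|\le c_1$. Choose $\eta_i>0$ with

$$\eta_i\le c_{i+1}/4,\qquad L\eta_i<c_ic_{i+1}^2/16.$$

Let $R(t)$ be the least of $R_0(t)$ and the numbers $\eta_i/\sqrt{b-a}$ for which $t\in\Omega_i$. Almost every $t$ lies in only finitely many $\Omega_i$, so $R>0$ a.e. Off $\bigcup\Omega_i\subset T$, we have $R=R_0$.

Let $z$ satisfy $v\in V$, $|v|\le R$ and $0<\|z\|\le c_1/2$. Choose $i$ with $c_{i+1}/2<\|z\|\le c_i/2$, and define $z'$ by replacing $v$ by $0$ on $\Omega_i$. Then $\|z-z'\|\le\eta_i$, so $c_{i+1}/4\le\|z'\|\le c_i$. Consequently

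$$\operatorname{dist}(F(z),-P)\ \ge\ c_ic_{i+1}^2/16-L\eta_i\ >\ 0.$$

So the process $z$ is either inadmissible or has positive cost.

Finally, consider an admissible process with cost at most $0$, $|v|\le R$ and $\|x\|_\infty\le\epsilon$. For any multiplier, (7.1) and (7.4) give $\int r|v|^2dt\le C\epsilon$. Since $r>0$ a.e. and $|v|\le\epsilon_0$, this forces $\|z\|\le c_1/2$ when $\epsilon$ is small enough. Hence $z=0$. □

**Proof of Theorem 3.2.** Necessity is part 1 of Theorem 2.1. For sufficiency, put $v=u-u_*$ and $y(t)=\int_a^tv$. Write $x=\Psi_y(\tilde x)$, where $\Psi$ is the flow of $g_1$. Then

$$\tilde x'=D\Psi_y(\tilde x)^{-1}g_0(\Psi_y(\tilde x))+u_*(t)g_1(\tilde x),\qquad J=\ell_0(\Psi_\beta(\tilde x(b))),\quad\beta=y(b).$$

We regard $y$ as a control and $\beta$ as an independent parameter. The pairs $(y(b),y)$ arising from bounded $v$ are dense in $\mathbb R\times L^2$. So the first variation of the new problem vanishes, and $\mathrm{SV}_*$ implies that its second variation $\tilde Q$ is nonnegative. Up to a weakly continuous form, $\tilde Q$ equals $\int\alpha y^2dt$, where $\alpha:=-\langle p,[g_1,[g_1,g_0]](x_*)\rangle$ is continuous and positive. By (F4), its null space $\tilde Z$ has finite dimension.

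For $(\beta,y)\in\tilde Z$, the Euler equation of $\tilde Q$ expresses $\alpha y$ linearly in the linearized state and costate. The coefficients involve only $p$, $[g_1,g_0]$ and its derivative along $x_*$, so they are continuous. Hence $y$ is continuous on $[a,b]$.

Extend each $y$ by $0$ to the left of $a$ and by $\beta$ to the right of $b$. For a nonzero element of $\tilde Z$, this extension fails to be locally constant at some point of $[a,b]$. By induction on dimension, there are finitely many points $\tau_i$ such that no nonzero element of $\tilde Z$ is locally constant at all of them. For each $s>0$, (F4) then shows that $\tilde Q$ is coercive on the closed subspace of pairs whose extension is constant on every interval $(\tau_i-s,\tau_i+s)$. This subspace contains $(y(b),y)$ whenever $v$ vanishes on the union $\Omega$ of these intervals.

Let $\gamma(v)$ be the norm of $(y(b),y)$ in $\mathbb R\times L^2$. If $|v|\le1$, then $\gamma(v)\to0$ implies $\|y\|_\infty\to0$. Applying (7.3) to the new problem, we find $c>0$ such that

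$$|v|\le1,\quad v=0\text{ on }\Omega,\quad\gamma(v)\le c\implies J(x,u)-J(x_*,u_*)\ge c\,\gamma(v)^2.$$

This is the analogue of Proposition 7.4, since $\Omega$ has arbitrarily small measure. The cost is Lipschitz for the norm $\gamma$, and $\gamma(v)\le C\|v\|_\infty$. The construction of the radius therefore applies with $\gamma$ in place of $\|\cdot\|$ and $\eta_i/C$ in place of $\eta_i/\sqrt{b-a}$. We take for $R_0$ a constant so small that $|v|\le R_0$ implies $\gamma(v)\le c_1/2$. □

**Proof of Theorem 4.1.** The gradients of the components of $F$ are given by the usual adjoint formula. By $\mathrm C_*$, they are $C^1$ maps from a neighborhood of $0$ in $X_\infty$ to $X_\infty$. Their derivatives extend to bounded operators on $X$ that depend continuously on $z\in X_\infty$. The operator of $Q_\nu$ is $\mathbf W+\mathbf C$, where $\mathbf W(\xi,v):=(\xi,Wv)$ and $\mathbf C$ is compact on $X$ and bounded from $X$ to $X_\infty$. For $\zeta\in Z$, the vector $(\mathbf W+\mathbf C)\zeta$ is a combination of the constraint gradients. Hence $Z\subset X_\infty$.

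Put $\Gamma(z):=(F_1(z),\dots,F_d(z),\Pi z)$. Then $\Gamma'(0)$ is surjective, and $Q_\nu$ is positive definite on its kernel. By (F4), the form

$$\hat Q(h):=Q_\nu(h)+c|\Gamma'(0)h|^2$$

is coercive on $X$ for large $c$. Consider the system

$$\nabla F_0(z)+\Gamma'(z)^*\mu=0,\qquad\Gamma(z)=(0,\zeta).$$

Its linearization at $z=0$, $\mu=(\nu_1,\dots,\nu_d,0)$ is invertible with $z$ in $X$. It is then also invertible with $z$ in $X_\infty$, by the mapping property of $\mathbf C$. The implicit function theorem gives a $C^1$ solution $(z_\zeta,\mu_\zeta)$, with $z_\zeta=\zeta+o(|\zeta|)$ in $X_\infty$.

Let $\Gamma(z)=(0,\zeta)$ and $h:=z-z_\zeta$. Below, $o(1)$ refers to $\|z\|_\infty\to0$, which entails $\zeta\to0$. We have $|\Gamma'(0)h|=o(1)\|h\|$. Taylor's formula for $F_0+\langle\mu_\zeta,\Gamma\rangle$ at its stationary point $z_\zeta$ therefore gives

$$F_0(z)-F_0(z_\zeta)=\tfrac12(1+o(1))\,\hat Q(h). \tag{7.8}$$

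Thus $z_\zeta$ is the local solution described in Section 4, and $F_0(z_\zeta)=J_Z(\zeta)$.

The set $\Omega:=\{t:|v_\zeta(t)|>R(t)\}$ has measure $o(1)$. Write $h=h_1+h_2$, where $h_1$ is the control component of $h$ restricted to $\Omega$. The operator of $\hat Q$ differs from $\mathbf W$ by a bounded operator from $X$ to $X_\infty$, and $\|h_1\|_{L^1}=o(1)\|h_1\|$. Hence

$$\hat Q(h)=\langle\mathbf Wh_1,h_1\rangle+\hat Q(h_2)+o(1)\|h\|^2. \tag{7.9}$$

If $|v|\le R$, then $\langle\mathbf Wh_1,h_1\rangle\ge2\Theta_R(\zeta)$. By (7.8), (7.9) and the coercivity of $\hat Q$, we get

$$F_0(z)\ge J_Z(\zeta)+(1-o(1))\Theta_R(\zeta).$$

This proves part 2.

For part 1, define $h_1$ by projecting $v_\zeta(t)$ onto the ball of radius $R(t)$ in the metric $W(t)$. Then $h_1$ is supported in $\Omega$, and

$$\|h_1\|_\infty=O(|\zeta|),\qquad\langle\mathbf Wh_1,h_1\rangle=2\Theta_R(\zeta),\qquad|\Gamma(z_\zeta+h_1)-(0,\zeta)|\le C\|h_1\|_{L^1}=o(1)\|h_1\|.$$

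By density, there are $\beta>0$ and a finite-dimensional subspace $Y\subset X_\infty$, whose controls vanish outside $\{R\ge\beta\}$, that $\Gamma'(0)$ maps bijectively onto $\mathbb R^d\times Z$. The inverse function theorem provides $h_2\in Y$ with $\|h_2\|_\infty=o(1)\|h_1\|$ and $\Gamma(z_\zeta+h_1+h_2)=(0,\zeta)$.

For small $\zeta$, the process $z:=z_\zeta+h_1+h_2$ respects the radius. On $\{R\ge\beta\}$ this holds because $\|z\|_\infty=O(|\zeta|)$, and elsewhere it holds by construction. Local minimality, (7.8) and (7.9) now give

$$0\le F_0(z)=J_Z(\zeta)+(1+o(1))\Theta_R(\zeta),$$

which proves part 1. □
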